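# The Annotation Complexity of Structured Credal Learning with Unseen Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured credal set pairs every plausible covariate environment with every plausible labeler, but a deployed classifier is judged by labelers it has never seen. We determine the cost of protecting them. We consider binary classification with a finite, known family of environments and an arbitrary population of labelers. A possibly randomized predictor must come within $\varepsilon$ of the min–max risk of a class of VC dimension $d$, in every environment, for all but a $\gamma$ fraction of the labelers.

We introduce the *gating capacity* $\kappa_\varepsilon$ of the environments and set $G=\kappa_\varepsilon/\varepsilon^2$. For every atomless family, and $d$ at least polylogarithmic in the parameters, the minimax number of annotations is

$$\frac{d}{\varepsilon^2}+\frac{G\,\min\{d,G\}}{\gamma},$$

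up to polylogarithmic factors and a logarithmic rescaling of $\varepsilon$. In the same sense, nonadaptive annotation costs $dG/\gamma$. When sampled labelers are observed in full, $G/\gamma$ of them are necessary and sufficient to compete with all classifiers, up to absolute constants in the count and in $\varepsilon$.

## 1 Introduction

A diagnostic model is used in several hospitals and assessed by many clinicians. The hospitals differ in their patients, and the clinicians differ in how they label the same patient. Venkatesh et al. (2026) model this by a *structured credal set*, the convex hull of all combinations of an environment and a labeler. They identify a *gating effect*: disagreement between labelers matters only where an environment places mass. They also reduce robust learning to a finite min–max problem.

Their guarantees require the deployment distribution to lie in the hull of finitely many specified worlds, which they note as a limitation. In practice the training labelers are a small sample from a large population. A new labeler may disagree with that sample in a region that only one environment exposes. How many labelers must be recruited to guard against this, and how many labels must be bought?

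In this paper we answer both questions for each finite, known family of atomless environments, in binary classification and allowing randomized predictors. The total variation diameter does not determine the answer. The relevant quantity is an effective number of environments $\kappa_\varepsilon$, which we call the gating capacity. Write $G=\kappa_\varepsilon/\varepsilon^2$. Our contributions are as follows.

(i) The minimax number of annotations is $d/\varepsilon^2+G\min\{d,G\}/\gamma$, and it is $dG/\gamma$ without adaptivity (Theorem 5.2, our main result). These rates hold up to polylogarithmic factors and a logarithmic rescaling of $\varepsilon$. The lower bounds assume that $d$ is at least polylogarithmic.

(ii) The number of fully observed labelers needed to compete with all classifiers is $G/\gamma$, up to absolute constants in the count and in $\varepsilon$ (Theorem 5.1).

(iii) On the way, we show that the min–max problem for a fixed panel of $N_Y$ labelers costs $d/\varepsilon^2+N_YG$ annotations, with the same logarithmic slack as in (i) (Proposition 6.1).

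The main difficulty is the lower bound $G^2/\gamma$ for large $d$. We construct populations in which about $G$ informative labelers must be found, and finding each one costs about $G/\gamma$ annotations. We then prove that no adaptive strategy can share the work among these searches.

## 2 Related work

**Credal learning.** Caprio et al. (2024) bound risk transfer within a credal set by its diameter. Venkatesh et al. (2026) decompose the diameter of a structured credal set and estimate it when there is one environment. We compete with the min–max risk itself and cover labelers outside the training hull.

**Domain generalization.** Our success criterion follows Dwork, Hu and Shao (2025), who characterize the number of random domains needed by a domain shattering dimension. The closest result on total labels is by Dwork, Ghasemi and Hu (2026). At a constant error level they obtain $\tilde O(d/(\gamma\varepsilon^2))$ labels, with a matching lower bound for a version with adversarially chosen targets. With one environment, our problem is the random-domain problem for domains that share a known marginal. There we show that their rate is optimal for nonadaptive learners. For $d>\varepsilon^{-2}$, adaptive learners with randomized outputs improve on it by a factor $\min\{1/\gamma,d\varepsilon^2\}$, and by no more, up to logarithms.

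**Multi-distribution learning.** Min–max learning over $k$ given distributions takes $\tilde\Theta((d+k)/\varepsilon^2)$ samples (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). A structured credal set has $k=N_XN_Y$. Our panel algorithm uses the game dynamics of Haghtalab et al. with importance-weighted feedback.

**Measures of overlap.** Order-two Rényi divergence controls importance weighting (Cortes et al., 2010), and our capacity is a smoothed Rényi radius (Csiszár, 1995). Blanchard et al. (2026) relate domination by a base measure to disjoint heavy sets in online learning. Lemma 4.4 is a quantitative statement of that kind. The duality in Lemma 4.3 is related to the one that Levy and Duchi (2019) use for diagonal preconditioning. The search for a single informative labeler resembles the most biased coin problem (Chandrasekaran and Karp, 2014).

## 3 Structured Credal Learning with a Population of Labelers

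### 3.1 Preliminary: environments and labelers

**Notation.** Let $\mathcal E$ be a set of $N_X$ probability measures on a standard Borel space $\mathcal X$. The learner knows $\mathcal E$. Labels are $\pm1$. A *labeler* is a function $f:\mathcal X\to[-1,1]$ giving the conditional mean of the label. A *predictor* $h:\mathcal X\to[-1,1]$ outputs $+1$ with probability $(1+h(x))/2$, and a *classifier* is a $\pm1$-valued predictor. The robust risk of $h$ for the labeler $f$ is

$$R_f(h)=\max_{P\in\mathcal E}\frac{1-\mathbb E_P[fh]}{2}.$$

Thus $\max_jR_{f_j}(h)$ is the worst-case error over the structured credal set generated by $\mathcal E$ and $f_1,\dots,f_{N_Y}$. We make the usual measurability assumptions.

### 3.2 Unseen labelers

Let $\Lambda$ be an unknown distribution over labelers, and let $\mathcal H$ be a class of classifiers. The min–max risk over the whole population is

$$\tau^*=\inf_{h\in\mathcal H}\ \operatorname*{ess\,sup}_{f\sim\Lambda}R_f(h).$$

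**Definition 3.1 (Success).** A learner *succeeds* if, for every $\Lambda$, with probability at least $9/10$ it outputs a predictor $\hat h$ with

$$\Lambda\{f:R_f(\hat h)>\tau^*+\varepsilon\}\le\gamma.$$

**Definition 3.2 (Complexities).** Let $f_1,f_2,\dots$ be independent draws from $\Lambda$. An *annotation* is a query $(j,x)$, answered by a fresh random sign with mean $f_j(x)$.

- $\mathsf M$ is the least number of annotations with which some learner succeeds, in the worst case over classes $\mathcal H$ of VC dimension at most $d$.
- $\mathsf M^{\rm na}$ is the same quantity for learners that choose all queries before seeing any answer.
- $\mathsf N$ is the least $n$ for which some learner that sees the entire functions $f_1,\dots,f_n$ succeeds when $\mathcal H$ contains all classifiers.

Our lower bounds for $\mathsf M$ allow arbitrary and repeated queries. Our algorithms only request labels of freshly drawn random items.

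Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We take $d\ge1$, and $\varepsilon,\gamma$ below a small absolute constant. Put $\mathsf L=\log(dN_X/(\varepsilon\gamma))$, and write $a\lesssim b$ for $a\le C\mathsf L^Cb$.

## 4 Theoretical Analysis: Geometry of Gating

### 4.1 The gating capacity

**Definition 4.1 (Gating Capacity).** For $\varepsilon\in[0,1)$, let $\kappa_\varepsilon$ be the infimum of all $K$ for which some probability measure $\mu$ satisfies

$$\mathbb E_P\,g\le\varepsilon+\sqrt{K\,\mathbb E_\mu g^2}\qquad\text{for all }P\in\mathcal E\text{ and }g:\mathcal X\to[0,1].\tag{1}$$

For $\varepsilon>0$, set $G_\varepsilon=\kappa_\varepsilon/\varepsilon^2$.

One can read $g$ as a pointwise disagreement between labelers. Then $\kappa_\varepsilon$ measures how much an environment can amplify a disagreement that looks small under the best single reference distribution.

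**Proposition 4.2 (Capacity and Diameter).** Let $\eta_X$ be the total variation diameter of $\mathcal E$. Then

$$(1-\varepsilon)^2\le\kappa_\varepsilon\le\kappa_0\le\min\{N_X,\ 4+4N_X\eta_X^2,\ 12\kappa_\varepsilon+16N_X\varepsilon^2\}.$$

**Interpretation.** The number $\log\kappa_0$ is the order-two Rényi radius of $\mathcal E$, and $\kappa_\varepsilon$ has the order of $\kappa_0$ once $\varepsilon\le\frac12N_X^{-1/2}$.

The diameter does not determine the capacity. Let $P_i=(1-\eta)Q_0+\eta Q_i$, where the $Q_i$ have disjoint supports. Testing (1) on the support of some $Q_i$, $i\ge1$, with $\mu$-mass at most $1/N_X$ gives $\kappa_\varepsilon\ge N_X(\eta-\varepsilon)_+^2$. In contrast, if $P_i$ is uniform on the points of $[0,1]$ whose $i$-th binary digit is $1$, then $\kappa_0\le2$. For $\eta=1/2$, all pairwise distances in both families equal $1/2$.

### 4.2 Dual descriptions

**Lemma 4.3 (Weights and Packings).** Let $\delta\in(0,1)$.

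(a) If $(\mu,K)$ satisfies (1) at accuracy $\delta$, then each $P\in\mathcal E$ has a weight function $0\le r_P\le K/\delta$ with
$$r_P\mu\le P,\qquad \mathbb E_\mu r_P\ge1-2\delta,\qquad \mathbb E_\mu r_P^2\le3K.$$

(b) There is a finitely supported distribution $\nu$ on pairs $(P,g)$, where $P\in\mathcal E$ and $g:\mathcal X\to[0,1]$ is simple, such that every pair has $\mathbb E_Pg=\delta/2$ and
$$\mathbb E_\nu\, g(x)^2\le1/G_\delta\qquad\text{for every }x.$$

**Lemma 4.4 (Separated Gates).** Let $\delta\in(0,1/4]$ and $\ell=\lceil\log_2(4/\delta)\rceil$. There are $s\ge\delta/(8\ell)$, disjoint sets $A_1,\dots,A_k$, and environments $P_1,\dots,P_k\in\mathcal E$, not necessarily distinct, such that

$$P_i(A_i)\ge s,\qquad ks^2\ge c\kappa_\delta/\ell^3,\qquad \sum_iP(A_i)^2\le C\ell^3s^2\ \text{ for all }P\in\mathcal E.$$

The weights drive our upper bounds, and the packings and gates drive our lower bounds. The last inequality lets us place independent noise in all gates without any environment accumulating much of it. Proofs are in Appendix A.

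## 5 The Unseen Labeler Regime

### 5.1 How many labelers

**Theorem 5.1 (Number of Labelers).** For every finite $\mathcal E$, we have $\mathsf N\le CG_{c\varepsilon}/\gamma$. If the environments are atomless, then $\mathsf N\ge cG_{C\varepsilon}/\gamma$, even for populations of deterministic labelers.

No complexity restriction on the predictors or the labelers is needed. The number of environments enters only through the capacity.

### 5.2 How many annotations

Define

$$\Phi(\varepsilon)=\frac d{\varepsilon^2}+\frac{G_\varepsilon\min\{d,G_\varepsilon\}}{\gamma},\qquad \varepsilon^+=1280\,\varepsilon\log(1/\varepsilon).$$

**Theorem 5.2 (Number of Annotations).** Let $\mathcal E$ be any finite family of environments.

(a) $\mathsf M\lesssim\Phi(c\varepsilon)$ and $\mathsf M^{\rm na}\lesssim dG_{c\varepsilon}/\gamma$.

(b) If the environments are atomless and $d\ge C\mathsf L^4$, then $\mathsf M\gtrsim\Phi(\varepsilon^+)$ and $\mathsf M^{\rm na}\gtrsim dG_{\varepsilon^+}/\gamma$.

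**Interpretation.** Since $\kappa_\varepsilon$ is nonincreasing, $\Phi(\lambda\varepsilon)\le\Phi(\varepsilon)/\lambda^2$ for $\lambda\ge1$. All logarithms can therefore be moved into the accuracy. Under the assumptions of (b), the theorem determines the best accuracy for a given budget up to a polylogarithmic factor, for each family $\mathcal E$. There are two regimes.

**(i) Model-limited regime ($d\le G$).** The cost is $dG/\gamma$. An importance-weighted version of the min–max rule of Venkatesh et al. attains it, and adaptivity does not help.

**(ii) Gate-limited regime ($d>G$).** The cost is that of ordinary agnostic learning plus a term $G^2/\gamma$ that does not depend on the model. This term is $1/(\gamma\varepsilon^4)$ for one environment and $N_X^2/(\gamma\varepsilon^4)$ for $N_X$ disjoint ones. For the two families in Section 4.1, it differs by a factor of order $N_X^2$, although their pairwise distances coincide.

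The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 6 Optimization

For a fixed panel $f_1,\dots,f_{N_Y}$ of unknown labelers, consider the goal

$$\max_jR_{f_j}(\hat h)\le\inf_{h\in\mathcal H}\max_jR_{f_j}(h)+\varepsilon.$$

Let $\mathsf M^{\rm pan}$ be the least number of annotations that achieves it with probability $9/10$, in the worst case over panels and over classes of VC dimension at most $d$. In the next statement, $\gamma$ is replaced by $1/N_Y$ in $\mathsf L$.

**Proposition 6.1 (Fixed Panel).** For every finite $\mathcal E$, we have $\mathsf M^{\rm pan}\lesssim d/\varepsilon^2+N_YG_{c\varepsilon}$. If the environments are atomless, then $\mathsf M^{\rm pan}\gtrsim d/\varepsilon^2+N_YG_{\varepsilon^+}$.

**Algorithmic strategy.** The algorithm alternates between training on a weighted mixture of worlds and auditing every labeler on a few items drawn from $\mu$. Through the weights $r_P$, one audit serves all environments. In the gate-limited regime we run it on a random panel of about $G/\gamma$ labelers. Every predictor that does well on such a panel also does well on the population.

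## 7 Conclusion

Gating has a precise statistical price. For a known finite family of atomless environments, the same quantity $G$ determines how many labelers represent a population and how many labels it takes to audit one of them. For rich model classes these two costs multiply, even under adaptive annotation.

## 8 Limitations and Future Work

Our results concern binary labels and known environments, and we make no claim of computational efficiency. In the gate-limited regime the output is a randomized mixture of classifiers. The annotation bounds are tight for each atomless family but worst-case over $\mathcal H$ and $\Lambda$. We do not know whether the logarithmic rescaling of $\varepsilon$ is necessary. It also remains to determine the cost when the environments are available only through samples.

## References

- Blanchard, Shetty, Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
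- Caprio, Sultana, Elia, Cuzzolin (2024). Credal learning theory. NeurIPS.
- Chandrasekaran, Karp (2014). Finding a most biased coin with fewest flips. COLT.
- Cortes, Mansour, Mohri (2010). Learning bounds for importance weighting. NeurIPS.
- Csiszár (1995). Generalized cutoff rates and Rényi's information measures. IEEE Trans. Inf. Theory.
- Dwork, Ghasemi, Hu (2026). Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468.
- Dwork, Hu, Shao (2025). How many domains suffice for domain generalization? arXiv:2506.16704.
- Freund, Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. JCSS.
- Haghtalab, Jordan, Zhao (2022). On-demand sampling: learning optimally from multiple distributions. NeurIPS.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA.
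- Levy, Duchi (2019). Necessary and sufficient geometries for gradient methods. NeurIPS.
- Peng (2024). The sample complexity of multi-distribution learning. COLT.
- Rockafellar, Uryasev (2000). Optimization of conditional value-at-risk. Journal of Risk.
- Venkatesh, Hüllermeier, Bischl, Rezaei (2026). Structured credal learning. arXiv:2603.14070.
- T. Zhang (2002). Covering number bounds of certain regularized linear function classes. JMLR.
- Z. Zhang, Zhan, Chen, Du, Lee (2024). Optimal multi-distribution learning. COLT.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## Appendix A. Proofs from Section 4

### A.1 Lemma 4.3

**Part (a).** Let $p$ be the density of the part of $P$ that is absolutely continuous with respect to $\mu$. Set

$$r_P=\min\{p,K/\delta\},\qquad y=\mathbb E_\mu r_P^2/K,\qquad \Delta=1-\mathbb E_\mu r_P\ge0.$$

Let $g=1$ on a $\mu$-null set carrying the singular part of $P$, and $g=\delta r_P/K$ elsewhere. The measure $P-r_P\mu$ is carried by $\{g=1\}$, so $\mathbb E_Pg=\delta y+\Delta$. Hence (1) reads

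$$\delta y+\Delta\le\delta+\delta\sqrt y.$$

This gives $y\le3$ and $\Delta\le5\delta/4$.

**Part (b).** Let $\bar P$ be the uniform mixture of $\mathcal E$. Approximating the densities $dP/d\bar P$ gives a finite partition of $\mathcal X$ into cells of positive $\bar P$-mass such that each $P$ is within total variation $\delta/2$ of $\sum_AP(A)\bar P(\cdot\mid A)$.

Let $\mathcal G$ be the compact set of $[0,1]$-valued functions that are constant on cells and have $\mathbb E_Pg=\delta/2$ for some $P\in\mathcal E$. Suppose that no $\nu$ exists. Then the convex hull of $\{g^2:g\in\mathcal G\}$ misses the closed convex set $\{u:u\le1/G_\delta\}$. Separation gives a probability vector $(m_A)$ such that $\mu=\sum_Am_A\bar P(\cdot\mid A)$ satisfies $\mathbb E_\mu g^2\ge1/G_\delta$ on $\mathcal G$.

Take any $g:\mathcal X\to[0,1]$. Let $\bar g$ be its cellwise $\bar P$-average, and let $b=\mathbb E_P\bar g$, so that $\mathbb E_Pg\le\delta/2+b$. If $b\ge\delta/2$, then $\delta\bar g/(2b)\in\mathcal G$. By Jensen's inequality,

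$$b^2\le\tfrac14\kappa_\delta\,\mathbb E_\mu\bar g^2\le\tfrac14\kappa_\delta\,\mathbb E_\mu g^2.$$

So (1) holds with $K=\kappa_\delta/4$. This is a contradiction, because the test function $g=1$ shows that $\kappa_\delta\ge(1-\delta)^2>0$. ∎

### A.2 Proposition 4.2

The lower bound was just shown, monotonicity is clear, and $\mu=\bar P$ gives $\kappa_0\le N_X$.

Suppose there are probability measures $Q_P$ such that $\mathbb E_Pg\le\sqrt{K'\mathbb E_\mu g^2}+b\,\mathbb E_{Q_P}g$ for all $P$ and $g$. Replacing $\mu$ by $\frac12\mu+\frac1{2N_X}\sum_PQ_P$ gives

$$\kappa_0\le\big(\sqrt{2K'}+b\sqrt{2N_X}\big)^2\le4(K'+b^2N_X).$$

Apply this first with $\mu\in\mathcal E$, $K'=1$, $b=\eta_X$ and $Q_P\propto(P-\mu)_+$. Apply it again with the weights of Lemma 4.3(a), $K'=3K$, $b=2\varepsilon$ and $Q_P\propto P-r_P\mu$, and let $K\downarrow\kappa_\varepsilon$. If a residual measure vanishes, $Q_P$ is arbitrary. ∎

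### A.3 Lemma 4.4

**Step 1: One level.** Take $\nu$ from Lemma 4.3(b). For each pair $(P,g)$, the values $g\le2^{-\ell}$ contribute at most $\delta/4$ to $\mathbb E_Pg$. Hence some $a\in\{2^{-1},\dots,2^{-\ell}\}$ satisfies $2aP(g>a)\ge\delta/(4\ell)$.

A single $a$ works with $\nu$-probability at least $1/\ell$. Condition on this event, and put $S=\{g>a\}$ and $s=\delta/(16\ell a)\ge\delta/(8\ell)$. Then $P(S)\ge2s$. By Markov's inequality, each $x$ lies in $S$ with probability at most $p=\ell/(a^2G_\delta)$.

**Step 2: Disjointness.** Draw $\lfloor1/(4p)\rfloor+1$ independent pairs $(P_i,S_i)$, and let $A_i=S_i\setminus\bigcup_{i'\ne i}S_{i'}$. Given $(P_i,S_i)$, the expected $P_i$-mass removed is at most $P_i(S_i)/4$. So $P_i(A_i)\ge s$ with probability at least $1/2$. Some outcome therefore has $k_1\ge1/(8p)$ such indices, and then

$$k_1s^2\ge\kappa_\delta/(2048\ell^3).$$

**Step 3: Bounded interference.** Let $\mu$ satisfy (1) at accuracy $\delta$ with $K=2\kappa_\delta$. Keep the $k\ge k_1/2$ sets with $\mu(A_i)\le2/k_1$. For $P\in\mathcal E$ with $v=(P(A_i))_i\neq0$, apply (1) to $g=\sum_iv_i\mathbf 1_{A_i}/\|v\|_2$. This gives

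$$\|v\|_2\le\delta+\sqrt{4\kappa_\delta/k_1}\le C\ell^{3/2}s.\qquad∎$$

## Appendix B. Proofs of the Upper Bounds

Let $\delta=c\varepsilon$ with $c$ small, and let $K=2\kappa_\delta\ge1$. Fix $\mu$ and $r_P$ from Lemma 4.3(a), and define

$$u_{P,f}(h)=-\mathbb E_\mu[r_Pfh]\in[-1,1],\qquad U_f(h)=\max_Pu_{P,f}(h).$$

Every predictor satisfies $|R_f(h)-(1+U_f(h))/2|\le\delta$. It therefore suffices to prove each guarantee for $U$ with slack $C\delta$.

### B.1 Theorem 5.1, upper bound

Put $V_f=(1+U_f)/2\in[0,1]$. We minimize the conditional value-at-risk (Rockafellar and Uryasev, 2000)

$$F(h)=\min_{t\in\mathbb R}\big\{t+\gamma^{-1}\mathbb E_f(V_f(h)-t)_+\big\}.$$

The minimum is attained in $[0,1]$. The definition gives

$$F(h)\le\operatorname*{ess\,sup}_fV_f(h),\qquad \Lambda\{V_f(h)>F(h)\}\le\gamma.\tag{2}$$

Indeed, if the last probability exceeded $\gamma$, the expression being minimized would exceed $F(h)$ for every $t$.

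Let $n=\lceil K/(\gamma\delta^2)\rceil$, and start from $h_1=0$ and $t_1=0$. At step $j$, let $P_j$ attain $U_{f_j}(h_j)$ and let $b_j=\mathbf 1\{V_{f_j}(h_j)>t_j\}$. Update

$$h_{j+1}=\operatorname{clip}_{[-1,1]}\Big(h_j+\frac{\delta b_j}{2K}r_{P_j}f_j\Big),\qquad t_{j+1}=t_j+\delta(b_j-\gamma).$$

The threshold increases only when it is below $1$. Hence $t_{n+1}\le2$, and $\sum_jb_j\le\gamma n+2/\delta\le3\gamma n$.

The updates are projected subgradient steps in $L^2(\mu)\times\mathbb R$, with step sizes $\delta/K$ and $\delta$, on the convex losses $\gamma t+(V_{f_j}(h)-t)_+$. Telescoping squared distances (Zinkevich, 2003) bounds the regret against any predictor and any $t\in[0,1]$ by

$$\frac K{2\delta}+\frac\delta{2K}\cdot\frac{3K}{4}\sum_jb_j+\frac1{2\delta}+\frac\delta2\sum_j(b_j-\gamma)^2\le5\delta\gamma n.$$

Since $f_j$ is independent of $(h_j,t_j)$, convexity shows that $\hat h=\frac1n\sum_jh_j$ satisfies $\mathbb EF(\hat h)\le\inf_hF(h)+5\delta$, with the infimum over all predictors. By Markov's inequality, $F(\hat h)\le\inf_hF(h)+50\delta$ with probability $9/10$. Now apply (2). ∎

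### B.2 Covers and audits

A class of VC dimension at most $d$ contains an $a$-cover of size at most $(C/a)^{Cd}$ for the disagreement probability under any one distribution (Haussler, 1995). Apply this to $\bar P$ with $a=\delta/N_X$. We obtain $\mathcal H_0\subseteq\mathcal H$ with $\log|\mathcal H_0|\le Cd\mathsf L$, such that each $h\in\mathcal H$ has a representative that changes every $u_{P,f}$ by at most $2\delta$.

Let $v^*=\inf_{h\in\mathcal H}\operatorname{ess\,sup}_fU_f(h)$, using the maximum in the case of a fixed panel. Choose $h^\circ\in\mathcal H_0$ with $U_f(h^\circ)\le v^*+2\delta$ almost surely.

An *audit* of size $m$ asks a labeler $f$ for labels $y_i$ of fresh points $x_1,\dots,x_m\sim\mu$. It returns

$$\hat u_{P,f}(h)=-\frac1m\sum_ir_P(x_i)y_ih(x_i).$$

Fix $P$, $f$ and $h$. Lemma 4.3(a) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

$$\mathbb E\,e^{\lambda(\hat u-u)}\le e^{3\lambda^2K/m}\qquad\text{for }|\lambda|\le m\delta/K.\tag{3}$$

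Taking $\lambda=\pm m\delta/(6K)$ yields $\Pr(|\hat u-u|>\delta)\le2e^{-m\delta^2/(12K)}$.

### B.3 Theorem 5.2(a), nonadaptive learner

Audit $n=\lceil2\gamma^{-1}\log(100|\mathcal H_0|)\rceil$ labelers, each with $m=\lceil12K\delta^{-2}\log(200nN_X)\rceil$ points. Return the $h\in\mathcal H_0$ that minimizes $\max_{P,j}\hat u_{P,f_j}(h)$.

With probability $0.99$, all estimates for $h^\circ$ are at most $v^*+3\delta$. Suppose that $h\in\mathcal H_0$ has $\Lambda\{U_f(h)>v^*+4\delta\}>\gamma$. Then each labeler independently gives $h$ an estimate above $v^*+3\delta$ with probability at least $\gamma/2$. The probability that some such $h$ escapes is at most $|\mathcal H_0|e^{-\gamma n/2}\le0.01$. So the learner succeeds, with $nm\lesssim dG_\delta/\gamma$ annotations. ∎

### B.4 Proposition 6.1, upper bound

Index the $k=N_XN_Y$ worlds by $w=(P,f_j)$. Let $T=\lceil\delta^{-2}\log(100k)\rceil$ and $b=\lceil\log|\mathcal H_0|\rceil+1$. We run one copy of Hedge over $\mathcal H_0$ for $bT$ steps. Its regret for losses in $[-1,1]$ is at most $C\sqrt{bT\log|\mathcal H_0|}$ (Freund and Schapire, 1997). Round $t\le T$ proceeds as follows.

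1. Set $q_t(w)\propto\exp\big(\delta\sum_{t'<t}\hat u_{t'}(w)\big)$.
2. Take $b$ Hedge steps. In each, draw $w=(P,f_j)\sim q_t$, draw $x$ from the sub-probability measure $r_P\mu$, and obtain a label $y$ from $f_j$. Use the loss $h\mapsto-yh(x)$, or the zero loss with the leftover probability. Let $h_t$ be the average of the $b$ mixture predictors played.
3. Audit each labeler with $\lceil K\rceil$ points, and set $\hat u_t(w)=\hat u_w(h_t)$.

The losses in step 2 have conditional mean $q_t\cdot u(h)$. The regret bound and Azuma's inequality give, with probability $0.99$,

$$\sum_tq_t\cdot u(h_t)\le T\max_wu_w(h^\circ)+C\sqrt T.$$

By (3) and the inequality $\sum_wq_t(w)e^{\delta u_w(h_t)}\le e^{\delta q_t\cdot u(h_t)+\delta^2}$, both of the following are nonnegative supermartingales starting at $k$:

$$\sum_w\exp\Big(\delta\sum_{t'\le t}\big[\hat u_{t'}(w)-q_{t'}\cdot u(h_{t'})-4\delta\big]\Big),\qquad \sum_w\exp\Big(\delta\sum_{t'\le t}\big[u_w(h_{t'})-\hat u_{t'}(w)-3\delta\big]\Big).$$

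With probability $0.98$, both are at most $100k$ at time $T$. Then every $w$ satisfies

$$\sum_tu_w(h_t)\le\sum_tq_t\cdot u(h_t)+9\delta T.$$

So with probability $0.97$, the predictor $\hat h=\frac1T\sum_th_t$ has $\max_wu_w(\hat h)\le v^*+C\delta$. The number of annotations is at most $T(b+N_Y\lceil K\rceil)\lesssim d/\varepsilon^2+N_YG_\delta$. ∎

### B.5 Theorem 5.2(a), adaptive learner

If $d\le G_\delta$, use B.3. Otherwise, run B.4 on $n=\lceil CG_\delta\mathsf L/\gamma\rceil$ random labelers, at cost $\lesssim d/\varepsilon^2+G_\delta^2/\gamma$. The optimum for this panel is almost surely at most the population value $v^*$. It therefore suffices to apply the following claim with $v=v^*+C\delta$.

**Claim.** Fix $v$. With probability $0.97$, every predictor $h$ with $\max_{j\le n}U_{f_j}(h)\le v$ satisfies $\Lambda\{U_f(h)>v+2\delta\}\le\gamma$.

**Step 1: A second sample.** Draw $n$ further labelers. Since $\gamma n\ge8$, the failure probability is at most twice the probability of the following event: some $h$ has $U_{f_j}(h)\le v$ throughout the first sample, and $U_{f_j}(h)>v+2\delta$ on at least $\gamma n/2$ members of the second.

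**Step 2: A cover.** We use the perceptron covering argument (cf. Zhang, 2002). Consider the $2nN_X$ vectors $\phi=r_Pf_j\in L^2(\mu)$, each of squared norm at most $3K$. Given $h$, start from $z=0$. While some $\phi$ has $|\langle h-z,\phi\rangle|>\delta$, add $\pm\delta\phi/(3K)$ to $z$, with the sign of this inner product.

Each step reduces $\|h-z\|^2$ by at least $\delta^2/(3K)$, so there are at most $3K/\delta^2=6G_\delta$ steps. The final $z$ satisfies $|U_{f_j}(h)-U_{f_j}(z)|\le\delta$ for all $j\le2n$, with $U$ extended to $L^2(\mu)$ by the same formula. It lies in a set of size at most $(4nN_X+1)^{6G_\delta}$ that does not depend on the order of the labelers.

**Step 3: Random swaps.** On the event of Step 1, the set $\{j:U_{f_j}(z)>v+\delta\}$ has at least $\gamma n/2$ elements and avoids the first sample. Swap $f_j$ and $f_{n+j}$ independently with probability $1/2$. For a fixed $z$, this outcome then has probability at most $2^{-\gamma n/2}$. Since $G_\delta\le N_X/\delta^2$, our choice of $n$ gives

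$$2(4nN_X+1)^{6G_\delta}2^{-\gamma n/2}\le0.03.\qquad∎$$

## Appendix C. Proofs of the Lower Bounds

### C.1 Common tools

Each construction hides a vector $\sigma$ of independent uniform signs. Let $\mathcal T$ be the learner's transcript, including its random seed, and let $\mathbb P_\sigma$ be its law given $\sigma$.

**(F1) Information.** For any $\mathcal T$-measurable $b\in[-1,1]$, Pinsker's inequality gives $\mathbb E[\sigma_tb]\le\sqrt{2I(\sigma_t;\mathcal T)}$. Moreover, for any law $\mathbb Q$ that does not depend on $\sigma$,

$$\sum_tI(\sigma_t;\mathcal T)\le I(\sigma;\mathcal T)\le\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q).$$

Thus information at most $1/800$ per sign allows expected correlation at most $1/20$.

**(F2) Many poor correlations.** Let $Y\in[-1,1]$ depend on $(\sigma,\mathcal T)$ and on an independent random index, and suppose that $\mathbb EY\le1/20$. Markov's inequality for $1+Y$ gives $\Pr(Y\le1/2)\ge0.3$. Hence, with probability at least $1/5$ over $(\sigma,\mathcal T)$, the indices with $Y\le1/2$ have mass at least $1/10$.

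**(F3) Rare exceptions.** Suppose that a successful learner accesses at most $n$ labelers, and that some $h\in\mathcal H$ has

$$\Lambda\{R_f(h)>\tau\}\le\zeta\le\min\{\gamma,1/(50n)\}.$$

Then, when run on $\Lambda$, the learner achieves $\Lambda\{R_f(\hat h)>\tau+\varepsilon\}\le2\gamma$ with probability at least $0.88$. To see this, condition $\Lambda$ on $R_f(h)\le\tau$, so that $\tau^*\le\tau$. The runs on the two populations can be coupled to agree except with probability $n\zeta$.

**Blocks.** By Lyapunov's convexity theorem, given finitely many atomless measures, any measurable set can be split into any prescribed number of parts that have equal mass under each of the measures. We split each cell $A_i$ of a partition into $D$ *anchor blocks* and $D$ *signal blocks* $B_{i1},\dots,B_{iD}$. Each block has mass $P(A_i)/(2D)$ under every $P\in\mathcal E$.

Given signs $\sigma_{it}$, let $h_\sigma$ equal $\sigma_{it}$ on $B_{it}$ and $+1$ elsewhere. For cells of positive $P$-mass, define

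$$\operatorname{cor}_{P,i}(h)=\frac1D\sum_t\sigma_{it}\,\mathbb E_P[h\mid B_{it}]\in[-1,1].$$

### C.2 Theorem 5.1, lower bound

**Step 1: The population.** Take $\nu$ from Lemma 4.3(b) with $\delta=40\varepsilon$. Let $\{A_i\}$ be a finite partition on which all its functions $g$ are constant, with values $g_i$.

With probability $40\gamma$, a labeler has a type $(P,g)\sim\nu$. Otherwise it has $g=0$. Given its type, it assigns an independent sign to each block. This sign has mean $1-g_i$ on the anchor blocks of $A_i$, and mean $g_i\sigma_{it}$ on $B_{it}$. Each resulting labeler is deterministic.

For a fixed predictor $h$, Hoeffding's inequality shows that all the margins $\mathbb E_{P'}[fh]$, $P'\in\mathcal E$, are within $\varepsilon$ of their means given the type, except with probability $\zeta=2N_Xe^{-D\varepsilon^2}$. Choose $D$ so large that $\zeta$ meets the condition in (F3).

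The mean margin of $h_\sigma$ is $1/2$ in every environment and for every type. So (F3) applies with $\tau=1/4+\varepsilon/2$. For the type $(P,g)$, the mean margin of $h$ in environment $P$ is at most

$$\frac12-10\varepsilon(1-Y),\qquad\text{where }Y=\frac1{20\varepsilon}\sum_iP(A_i)\,g_i\operatorname{cor}_{P,i}(h)\in[-1,1].$$

**Step 2: Information.** Reveal the types of the $n$ sampled labelers as well. Given the types, only the signs on $B_{it}$ carry information about $\sigma_{it}$. A sign of mean $a$ has divergence at most $a^2$ from a fair sign. Therefore every $(i,t)$ satisfies

$$I(\sigma_{it};\mathcal T)\le40\gamma n\,\mathbb E_\nu g_i^2\le40\gamma n/G_{40\varepsilon}.$$

**Step 3: Failure.** Suppose that $n\le G_{40\varepsilon}/(32000\gamma)$. By (F1), $\mathbb EY\le1/20$ for $h=\hat h$ and an independent $(P,g)\sim\nu$. By (F2), with probability at least $1/5$ the types with $Y\le1/2$ make up at least $4\gamma$ of the population. Then a fraction at least $4\gamma-\zeta\ge3\gamma$ of the labelers have $R_f(\hat h)\ge1/4+2\varepsilon>\tau+\varepsilon$. This contradicts (F3). ∎

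### C.3 Theorem 5.2(b)

**Step 0: The term $d/\varepsilon^2$.** Split $\mathcal X$ into $d$ parts of equal mass under every environment, and let $\mathcal H$ contain all sign patterns on them. Let every labeler equal $8\varepsilon\sigma_t$ on part $t$. Comparison with fair answers gives $I(\sigma;\mathcal T)\le64\varepsilon^2M$ after $M$ annotations. If $M\le cd/\varepsilon^2$, then (F1) and (F2) show that the correlation of $\hat h$ with $\sigma$ in a fixed environment is at most $1/2$ with probability at least $1/5$. The excess risk is then at least $2\varepsilon$.

**Step 1: Parameters.** Apply Lemma 4.4 with $\delta=\varepsilon^+$. Here $\ell\le2\log(1/\varepsilon)$, so $s\ge80\varepsilon$. Set

$$\theta=20\varepsilon/s\le1/4,\qquad\Gamma=k/\theta^2.$$

Then $\Gamma\gtrsim G_{\varepsilon^+}$. Also $\Gamma\le N_X/\varepsilon^2$, because $ks\le N_X$.

Let $B=\lceil C\mathsf L^4\rceil$ with $C$ large. By hypothesis we may assume that $d\ge4B$. Against an adaptive learner, choose

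$$\alpha=\max\{2\theta,\sqrt{B/d}\},\qquad D=\lceil B/\alpha^2\rceil\le d,\qquad J=\min\{k,\lfloor d/D\rfloor\}.$$

Against a nonadaptive learner, choose $\alpha=1/2$, $D=d$ and $J=1$. In both cases put $\beta=\theta/\alpha$. Then $\alpha,\beta\le1/2$, $\alpha^2D\ge B$ and $JD\le d$.

Discard at most half of the gates so that $J$ divides their number. We keep the names $k$ and $\Gamma$, which change by a factor of at most two. Divide the gates into $J$ equal groups. All gates in a group share the same $D$ signs $(\sigma_{it})_{t\le D}$. There are thus $JD$ independent signs, and $\mathcal H=\{h_\sigma\}$ has VC dimension at most $d$. Let $A_0$ be the complement of the remaining gates. It is split into blocks like the others but carries no signs.

Consider a successful learner with $M$ annotations. We may assume that $M\le d\Gamma/\gamma\le e^{2\mathsf L}$, since otherwise the remaining bounds already hold.

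**Step 2: The population.** Let $\rho=100\gamma/k$. For each gate $i\ge1$ independently, a labeler draws $Z_i\sim\mathrm{Bernoulli}(\rho)$. It then draws independent signs $\xi_{i1},\dots,\xi_{iD}$ with means $\alpha Z_i\sigma_{it}$. Its labeling function is

$$f=\tfrac12-\theta Z_i\ \text{ on the anchor blocks of }A_i,\qquad f=\beta\xi_{it}\ \text{ on }B_{it}.$$

On $A_0$, it equals $1/2$ on anchor blocks and $0$ on signal blocks.

Call a gate *active* when $Z_i=1$. An active gate loses margin on its anchors, and only a predictor correlated with $\sigma$ recovers that margin. Precisely, every predictor satisfies

$$\mathbb E_P[fh]\le\frac14-\frac\theta2\sum_{i\ge1}Z_iP(A_i)\big(1-\operatorname{cor}_{P,i}(h)\big)+W_P(h),\tag{4}$$

where

$$W_P(h)=\beta\sum_{i\ge1,\,t}(\xi_{it}-\alpha Z_i\sigma_{it})\,\mathbb E_P[h\mathbf 1_{B_{it}}].$$

For $h=h_\sigma$, the margin equals $1/4+W_P(h_\sigma)$.

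By Lemma 4.4, the squared coefficients in $W_P(h)$ sum to at most

$$\frac{\beta^2}{4D}\sum_{i\ge1}P(A_i)^2\le\frac{C\ell^3s^2\theta^2}{\alpha^2D}\le\frac{C\ell^3\varepsilon^2}{B}.$$

Hoeffding's inequality, applied given $(Z_i)$, shows that each fixed $h$ satisfies

$$\Pr\big(\max_P|W_P(h)|>\varepsilon\big)\le2N_Xe^{-cB/\ell^3}\le e^{-3\mathsf L}=:\zeta.\tag{5}$$

Hence (F3) applies with $\tau=3/8+\varepsilon/2$ and $n=M$.

**Step 3: Success requires information.** We claim that

$$I(\sigma;\mathcal T)>JD/800.\tag{6}$$

Suppose not. Since the groups have equal size, (F1) gives $\mathbb E\operatorname{cor}_{P_i,i}(\hat h)\le1/20$ for a uniform $i\in[k]$. By (F2), with probability at least $1/5$, at least $k/10$ gates have $\operatorname{cor}_{P_i,i}(\hat h)\le1/2$.

A fresh labeler is active at one of these gates $i$ with probability at least $1-e^{-10\gamma}\ge4\gamma$. Every term of the sum in (4) is nonnegative. So, outside the event in (5), the margin of $\hat h$ for such a labeler in environment $P_i$ is at most

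$$\frac14-\frac{\theta s}4+\varepsilon=\frac14-4\varepsilon.$$

Thus a fraction at least $3\gamma$ of the labelers have $R_f(\hat h)\ge3/8+2\varepsilon>\tau+\varepsilon$. This contradicts (F3) and proves (6).

**Step 4: Information in one answer.** Let $\mathbb Q$ be the experiment with the same indicators $Z$ and the same anchors, but with all signs $\xi$ fair. It does not depend on $\sigma$. Fix $\sigma$, and take all expectations below under $\mathbb P_\sigma$.

A *site* is a pair consisting of a sampled labeler and a gate. Its hidden state is $(Z,\xi_1,\dots,\xi_D)$. Given the past answers, different sites remain independent, because the likelihood factorizes. For the same reason, the signs of a site remain independent given $Z$.

Compare the posterior of $\xi_t$ given $Z=1$ with its posterior from a fair prior. The latter applies both given $Z=0$ and under $\mathbb Q$. Whatever has been observed, their log-odds differ by exactly

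$$\Delta=\log\frac{1+\alpha}{1-\alpha}\le3\alpha.$$

Their means therefore differ by at most $3\alpha/2$. It follows that, for any query to the site, the probabilities of a given answer in these three cases ($Z=1$, $Z=0$, and $\mathbb Q$ given $Z$) satisfy:

$$\text{they lie in }[1/4,3/4]\text{ and differ by at most }3\theta/4.\tag{7}$$

This also holds for anchor queries, where the means differ by at most $\theta$.

Adjoining all the indicators $Z$ to the transcript can only increase the divergence, and they have the same law in both experiments. The chain rule gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le\mathbb E\sum_{q\le M}Z^{(q)}e_q.\tag{8}$$

Here $Z^{(q)}$ is the indicator of the site of query $q$, and is zero for queries in $A_0$. The number $e_q$ is the divergence between the two laws of the answer, given the past and given that this site is active. Bounding KL by $\chi^2$ and using (7) gives $e_q\le3\theta^2$.

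For a nonadaptive learner, $\mathbb EZ^{(q)}\le\rho$. So $I(\sigma;\mathcal T)\le3\rho\theta^2M$, and (6) gives $M\ge cd\Gamma/\gamma$. This proves the nonadaptive bound.

**Step 5: Adaptive search rarely finds an active site.** Fix a site, and let $n$ be the number of queries it receives. Let $\pi_q$ be the probability that it is active, given $\sigma$ and the transcript up to query $q$. This is a martingale starting at $\rho$, and it moves only when the site is queried. By Bayes' rule and (7),

$$|\pi_q-\pi_{q-1}|\le3\theta\pi_{q-1}.$$

Let $S$ be the first time that $\pi_q\ge2\rho$. Then $\pi_S\le4\rho$ on $\{S\le M\}$. Orthogonality of martingale increments gives

$$\rho^2\Pr(S\le M)\le\mathbb E(\pi_{S\wedge M}-\rho)^2\le36\theta^2\rho^2\,\mathbb En.$$

Therefore

$$\Pr(S\le M,\ Z=1)\le144\rho\theta^2\,\mathbb En.\tag{9}$$

**Step 6: A discovered site holds little information.** Each query $q\le S$ to the site has $\pi_{q-1}<2\rho$. Together, these queries contribute at most $6\rho\theta^2\mathbb En$ to (8).

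For the later queries, let $\Xi_q$ be the divergence between the posteriors of $(\xi_1,\dots,\xi_D)$ under $\mathbb P_\sigma$ and under $\mathbb Q$, given $Z=1$ and the transcript up to query $q$. Two Bernoulli laws whose log-odds differ by $\Delta$ have divergence at most $\Delta^2/8$. Hence

$$0\le\Xi_q\le2\alpha^2D.$$

Given the hidden state, an answer has the same law in both experiments. At each query to the site, the chain rule therefore gives

$$\Xi_{q-1}=e_q+\mathbb E[\Xi_q\mid\text{past},Z=1].$$

At other queries $\Xi_q$ is unchanged. By optional stopping, given $Z=1$ and the transcript up to time $S$, the expected sum of the site's later $e_q$ is at most $\Xi_S\le2\alpha^2D$. By (9), these queries contribute at most $288\rho\theta^2\alpha^2D\,\mathbb En$ to (8).

The time $S$ is used only to bound the divergence for a fixed $\sigma$, so its dependence on $\sigma$ is harmless.

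**Step 7: Conclusion.** Sum over all sites, whose query counts total at most $M$, and average over $\sigma$. Since $\alpha^2D\ge1$,

$$I(\sigma;\mathcal T)\le300\rho\theta^2\alpha^2DM.$$

Combining this with (6) gives

$$M\ge c\,\frac\Gamma\gamma\cdot\frac J{\alpha^2}.$$

If $\alpha=\sqrt{B/d}$, then $J/\alpha^2\ge d/B$. If $\alpha=2\theta$, then $\lfloor d/D\rfloor\ge d\alpha^2/(4B)$, so $J/\alpha^2\ge\frac14\min\{\Gamma,d/B\}$. In both cases,

$$M\ge c\,\frac{\Gamma\min\{\Gamma,d/B\}}\gamma\gtrsim\frac{G_{\varepsilon^+}\min\{d,G_{\varepsilon^+}\}}\gamma.$$

Together with Step 0, this proves $\mathsf M\gtrsim\Phi(\varepsilon^+)$. ∎

### C.4 Proposition 6.1, lower bound

Step 0 of C.3 gives the term $d/\varepsilon^2$. For the other term, take the gates, $\theta$ and $\Gamma$ from the beginning of Step 1. Use $D=1$ and a single sign $\sigma$ shared by all gates, so that $|\mathcal H|=2$.

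In the reference experiment $\mathbb Q$, every labeler equals $1/2$ on anchor blocks and $0$ on signal blocks. In the actual experiment, one uniformly chosen site $(j,i)\in[N_Y]\times[k]$ has the value $1/2-\theta$ on its anchor block and $\theta\sigma$ on its signal block. Then $h_\sigma$ has margin $1/4$ in every world. If $\operatorname{cor}_{P_i,i}(\hat h)\le0$, the margin of $\hat h$ in the world $(P_i,f_j)$ is at most $1/4-10\varepsilon$, so the learner fails.

Under $\mathbb Q$, the transcript is independent of $\sigma$, so this event has probability at least $1/2$. The divergence from $\mathbb Q$ to the actual experiment is at most $3\theta^2\mathbb E_{\mathbb Q}n_{ji}$, where $n_{ji}$ counts the queries to the site. Its average over sites is at most $3M/(N_Y\Gamma)$. If $M\le N_Y\Gamma/150$, Pinsker's inequality shows that the learner fails with probability at least $0.4$. Since $\Gamma\gtrsim G_{\varepsilon^+}$, the bound follows. ∎
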